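# Mountain Passes without Saddles for Vector-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The mountain pass theorem of Bednarczuk, Miglierina and Molho locates a critical point of $f:\mathbb R^n\to\mathbb R^m$ through a set-valued minimax problem. We ask whether this point can be chosen to be a saddle, that is, a critical point other than a nondegenerate local Pareto minimum. We consider $C^2$ functions with coercive components that satisfy the hypotheses of that theorem. For $m\le2$, every solution of the minimax problem contains a saddle. For $m\ge3$ and every $n$, there is an analytic function with no saddle at all. Moreover, for $m\ge 3$, every function of the class is a limit of functions whose minimax values are all attained on continua free of saddles, even after small $C^2$ perturbations. The approximation holds in every Hölder norm of exponent less than one, and can fail in $C^1$ when $n\ge m$. Functions with no saddle are uniformly dense in the class if and only if $m\ge n+2$.

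**Keywords** Minimax · Pareto critical point · Second order conditions · Set-valued optimization

**Mathematics Subject Classifications (2020)** 49J35 · 58E05 · 90C29

## 1 Introduction

A minimax theorem is useful largely because the critical point that it produces is a new one. For a scalar functional, under the usual geometrical and compactness assumptions, the critical points at the mountain pass level cannot all be strict local minima; see Hofer [5] and Pucci and Serrin [10]. For vector-valued functions this distinction matters even more, since local Pareto minima usually occur in continuous families.

Vector mountain pass theorems were proved by Degiovanni, Lucchetti and Ribarska [3], by Lucchetti, Revalski and Théra [6], and by Bednarczuk, Miglierina and Molho [1]. They concern the existence and location of critical points. The local nature of vector critical points was studied by Smale [12] and Wan [14], and an index was introduced in [8]. For generic pairs of functions, the Morse theory of Wan [13] and of Budney and Kaczynski [2] relates this local nature to the topology of sublevel sets.

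Our purpose is to determine how far the theorem of [1] can be improved in the direction of [5, 10]. Fix distinct points $x_1,x_2\in\mathbb R^n$, and let $\Gamma$ be the family of compact connected sets containing both. The problem introduced in [1] is
$$\mathcal S\text{-}\min_{K\in\Gamma}\ \mathcal V\text{-}\max_{x\in K}f(x).\tag{MinMax}$$
The inner problem assigns to $K$ the Pareto maximal front of $f(K)$. The outer problem compares these fronts by Kuroiwa's set order.

The answer depends on the number of objectives. With two objectives, every solution contains a saddle over each end of its front (Theorem 3.1). With three or more, all the hypotheses of [1] can hold while every critical point of $f$ is a nondegenerate local Pareto minimum (Theorem 4.1). Hence no choice of critical point gives the desired improvement.

We then show that the failure is widespread among $C^2$ functions with coercive components satisfying those hypotheses. A uniformly small perturbation can always remove all saddles exactly when $m\ge n+2$ (Theorem 5.2). Our main result, Theorem 6.1, says that three objectives suffice, in every dimension, to make the saddles unnecessary for (MinMax). After a small perturbation, every minimax value is attained on a continuum containing none. The perturbation is small in each Hölder norm of exponent $\alpha<1$. For $n\ge m$ it cannot in general be small in $C^1$ (Proposition 6.3).

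The constructions use fast spirals of small amplitude, an idea that comes from Nash [9] and from convex integration [4]. We combine them with a network of steep valleys into which any continuum can be rerouted. To our knowledge, neither threshold on $m$ has been observed before.

## 2 Notations and Preliminaries

Inequalities between vectors are componentwise, and $e=(1,\dots,1)$. The norm $\|\cdot\|_{C^r}$ is the largest of the suprema over $\mathbb R^n$ of the derivatives of order at most $r$. We shall use the elementary estimate
$$\max_i w_i\ge |w|/m\qquad(w\in e^\perp).\tag{1}$$

Let $\Delta=\{\lambda\in\mathbb R^m_+:\sum\lambda_i=1\}$ and $s_f(x)=\min_{\lambda\in\Delta}|\sum\lambda_i\nabla f_i(x)|$. A point $x$ is *critical* if $s_f(x)=0$, and a minimizing $\lambda$ is then a *multiplier*. Equivalently, no vector $v$ satisfies $f'(x)v<0$.

For $K\in\Gamma$ put
$$\Phi(K)=\operatorname{Max}f(K),\qquad D(K)=D_f(K)=f(K)-\mathbb R^m_+ .$$
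These sets determine each other, since $D(K)=\Phi(K)-\mathbb R^m_+$ and $\Phi(K)=\operatorname{Max}D(K)$. Thus $K$ is a *solution* of (MinMax) in the sense of [1] exactly when $D(K)$ is minimal under inclusion. Its front $\Phi(K)$ is then called a *minimax value*.

The hypotheses of [1, Theorem 6.4] are the following.

**(G′)** There is $\gamma>0$ such that $y\ge f(x_j)+\gamma e$ for $j=1,2$, every $K\in\Gamma$, and every weakly maximal point $y$ of $f(K)$.

**(PS)** Every sequence along which $f$ is bounded below and $s_f\to0$ has a convergent subsequence.

Here $y\in f(K)$ is weakly maximal if no $y'\in f(K)$ satisfies $y'>y$.

We call $f$ *admissible* if it is of class $C^2$, satisfies (G′) and (PS), and $f_i(x)\to+\infty$ as $|x|\to\infty$ for every $i$. Under this coercivity, (PS) means that $\liminf_{|x|\to\infty}s_f(x)>0$. An affine change of variables lets us place $x_1,x_2$ as we wish.

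*Remark 2.1* If $f$ is admissible, then for every $K_0\in\Gamma$ there is a solution $K$ with $D(K)\subset D(K_0)$. Indeed, the members of $\Gamma$ contained in the compact set $f^{-1}(D(K_0))$ form a compact family in the Hausdorff metric. The Gaussian measure of $D(K)$ is continuous on this family. It is strictly monotone under inclusion, because each $D(K)$ is the closure of its interior. Any minimizer is therefore a solution.

The next lemma is the deformation argument of [1, Theorem 4.3], applied to one value at a time.

**Lemma 2.2** *Let $f\in C^1$ satisfy (G′), let $K$ be a solution, and let $y\in\Phi(K)$. Then $K\cap f^{-1}(y)$ contains a critical point.*

*Proof* Suppose not. There is a continuous field $v$ with $f'v\le-s_f^2e$ (see [7] and [1, Section 2.1]). Choose a continuous $\varphi\ge0$, positive on $K\cap f^{-1}(y)$, with compact support in $\{s_f>0\}\setminus\{x_1,x_2\}$. For some $c>0$ and small $t>0$, the map $\eta(x)=x+t\varphi(x)v(x)$ satisfies $f\circ\eta\le f-ct\varphi e$. Hence $\eta(K)\in\Gamma$ and $D(\eta(K))\subset D(K)$.

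If $f(\eta(x))\ge y$ for some $x\in K$, the maximality of $y$ forces both $f(x)=y$ and $\varphi(x)=0$, which is impossible. So the inclusion is strict, a contradiction. □

### 2.1 Nondegenerate Minima and Saddles

**Definition 2.3** A critical point $x$ of $f\in C^2$ is a *nondegenerate minimum* if
$$\sum_i\lambda_if_i''(x)(v,v)>0$$
for every multiplier $\lambda$ and every $v\ne0$ with $f'(x)v\le0$. Any other critical point is called a *saddle*.

This is the classical second order sufficient condition (compare [14]), required for all multipliers as in Robinson [11]. It implies strict local Pareto minimality with quadratic growth: for some $\kappa>0$,
$$\max_i\,(f_i(x')-f_i(x))\ge\kappa|x'-x|^2\quad\text{for $x'$ near $x$.}\tag{2}$$
Otherwise $f(x+t_kv_k)-f(x)\le o(t_k^2)e$ for some $t_k\downarrow0$ and unit vectors $v_k\to v$. Taylor's formula then gives $f'(x)v\le0$ and $\sum\lambda_if_i''(x)(v,v)\le0$.

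Our use of the word saddle is deliberately broad, so excluding saddles is a strong conclusion.

**Definition 2.4** A function is *saddle-free* if it has no saddle. It has *avoidable saddles* if for every $K\in\Gamma$ there is $K'\in\Gamma$ containing no saddle, with $D(K')\subset D(K)$. A property holds *stably* for $f$ if it holds for every $g\in C^2$ with $\|g-f\|_{C^2}$ sufficiently small.

**Lemma 2.5** *Let $f$ be admissible.*

1. *There is $\varepsilon>0$ such that $g\in C^2$ is admissible whenever $|g-f|\le\varepsilon$ everywhere and $\|g'-f'\|\le\varepsilon$ outside some compact set.*
2. *If a closed set $V$ contains no saddle of $f$, then this holds stably.*

*Proof* 1. Only (G′) needs an argument. Let $Z$ be the compact set of points $x$ such that $f_i(x)\le f_i(x_j)+\gamma/2$ for some $i,j$. For $K\in\Gamma$ and $x\in K\cap Z$, condition (G′) gives
$$\theta(x,K):=\max_{w\in K}\min_i\,(f_i(w)-f_i(x))>0.$$
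By coercivity, $\theta\ge1$ unless $K$ lies in a fixed closed ball. The pairs $(x,K)$ with $K$ in that ball form a compact set on which $\theta$ is continuous. Hence $\theta\ge\theta_0>0$ for all pairs.

Take $\varepsilon<\min(\theta_0/2,\gamma/8)$. Then no point of $K\cap Z$ has a weakly maximal value for $g$. Outside $Z$ we have $g\ge g(x_j)+\gamma e/4$.

2. Otherwise there are $g_k\to f$ in $C^2$ with saddles $c_k\in V$, together with multipliers and unit vectors violating Definition 2.3. Since $s_f(c_k)\to0$, a subsequence of these triples converges. Its limit exhibits a saddle of $f$ in $V$. □

## 3 Saddles of Minimax Problems with Two Objectives

For $m=1$, the critical point given by Lemma 2.2 maximizes $f$ on a nontrivial continuum. It violates (2), so it is a saddle. We now extend this conclusion to $m=2$. By the *ends* of $\Phi(K)$ we mean the lexicographic maxima of $f(K)$ for the two orders of the coordinates. They may coincide.

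**Theorem 3.1** *Let $f\in C^2(\mathbb R^n,\mathbb R^2)$ satisfy (G′), and let $K$ be a solution. Then each end of $\Phi(K)$ is the value of a saddle belonging to $K$.*

*Proof* By symmetry, consider the end $y=(a,b)$ with $a=\max_Kf_1$. Suppose that all critical points in $E=K\cap f^{-1}(y)$ are nondegenerate minima. By (2) and compactness, there are finitely many. We show how to remove one of them, say $p$.

First, $\nabla f_1(p)\ne0$. Otherwise $(1,0)$ is a multiplier, and for every $v$ either $f'(p)v\le0$ or $f'(p)(-v)\le0$. Then $f_1''(p)$ is positive definite. This makes $p$ isolated in $K\subset\{f_1\le a\}$, which is impossible.

Choose $C^2$ coordinates $(s,z)\in\mathbb R\times\mathbb R^{n-1}$ centred at $p$, with $s=f_1-a$. Every multiplier has $\lambda_2>0$. Therefore $\partial_zf_2(0,0)=0$, and $\partial_z^2f_2(0,0)$ is positive definite by Definition 2.3.

Take a small cylinder $Z=\{|s|\le\sigma,\ |z|\le\tau\}$, missing $x_1,x_2$, on which $f_2$ is strictly convex in $z$. For $|z|=\tau$ we have $f_2(0,z)>b$, so $(0,z)\notin K$. After decreasing $\sigma$, the set $K$ misses the whole lateral boundary of $Z$. Since $f_1\le a$ on $K$, the nonempty set $K\cap\partial Z$ lies in $\{s=-\sigma\}$. Let $J$ be its convex hull in these coordinates, and put
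$$K'=(K\setminus\operatorname{int}Z)\cup J.$$
This compact set is connected. Indeed, a closed and open subset of $K'$ that misses the connected set $J$ is a proper closed and open subset of $K$, and hence is empty. Thus $K'\in\Gamma$.

On $J$ we have $f_1=a-\sigma$ and, by convexity, $f_2\le\max_{K\cap\partial Z}f_2$. Hence $D(K')\subset D(K)$. So $K'$ is a solution with the same front, and $K'\cap f^{-1}(y)\subset E\setminus\{p\}$.

After finitely many such steps we obtain a solution contradicting Lemma 2.2. □

By Remark 2.1, no admissible function with $m\le2$ has avoidable saddles.

## 4 A Mountain Pass without Saddles

With three objectives, a curve can climb in the direction $e$ along a helix on which, at each instant, one coordinate increases and another decreases. Nearby points of such a curve are incomparable, although distant points may be ordered. This leads to the following example.

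**Theorem 4.1** *Let $m\ge3$ and $n\ge1$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, take $x_1,x_2=(\pm12\pi,0)$, and set*
$$f_j(t,z)=\cos\Big(t+\frac{2\pi j}{3}\Big)+3\cos\frac{t}{12}+\frac{\cosh5t}{\cosh60\pi}+|z|^2,\qquad j=1,\dots,m.$$
*Then $f$ is stably admissible and stably saddle-free.*

*Proof* Put $w(t)=\cosh5t/\cosh60\pi$ and $g(t)=3\cos(t/12)+w(t)$. Coercivity is clear, and $s_f\ge|\nabla(g+|z|^2)|-1$ gives (PS).

Every $K\in\Gamma$ meets $\{t=0\}$, where $f>2e$. A weakly maximal value therefore has a component greater than $2$. Since the components of $f$ differ by at most $2$, this value is positive. On the other hand, $f(x_1),f(x_2)\le-e$. So (G′) holds with $\gamma=1$.

At a critical point we have $z=0$. Suppose first that $|g'(t)|<1/2$. Among the numbers $\sin(t+2\pi j/3)$, one is at least $1/2$ and one is at most $-1/2$. Hence the derivatives $\partial_tf_j$ take both signs. The inequality $f'(x)v\le0$ then forces the $t$-component of $v$ to vanish, and $f_j''(x)(v,v)=2|v|^2$ for all $j$.

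If $|g'(t)|\ge1/2$, then $|w'(t)|\ge1/4$, and
$$g''(t)\ge5|w'(t)|-\tfrac1{48}>1.$$
In this case every $f_j''(x)$ is positive definite. Stability follows from Lemma 2.5. □

Each component $f_j$ still has a scalar mountain pass point. Along either direction of the valley through that point, however, some other component increases.

## 5 Approximation by Saddle-free Functions

We first develop a construction that serves for both density theorems. The following lemma shows that steep walls can be placed around a valley without creating saddles. We write $\ell_+=\max(\ell,0)$.

**Lemma 5.1** *For every $C\ge1$ there is $M_0$ with the following property. Let $U\subset\mathbb R^n$ be open. Let $h:U\to\mathbb R^m$, $\zeta:U\to\mathbb R^n$ and $\ell:U\to\mathbb R$ be $C^2$, with first and second derivatives bounded by $C$. Put $q=|\zeta|^2+\ell_+^3$, and assume that on $U$*
$$|\zeta|+\ell_+^2\le C|\nabla q|,\tag{3}$$
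$$\max_i h_i'v+C|\zeta'v|\ge|v|/C\qquad(v\in\mathbb R^n).\tag{4}$$
*Then $h+Mqe$ has no saddle in $U$ for $M\ge M_0$.*

*Proof* Consider a critical point, a multiplier $\lambda$, and a unit vector $v$ with $h'v+M(q'v)e\le0$. Criticality gives $M|\nabla q|\le C$, so $M|\zeta|+M\ell_+^2\le C^2$ by (3). Set
$$Q=2M|\zeta'v|^2+6M\ell_+(\ell'v)^2.$$
Differentiating $q$ twice, we find
$$\sum_i\lambda_ih_i''(v,v)+Mq''(v,v)\ge Q-C-3C^3.$$
By (4) and the choice of $v$,
$$C^{-1}\le-Mq'v+C|\zeta'v|\le3C^2|\zeta'v|+3M\ell_+^2|\ell'v|.$$
The Cauchy–Schwarz inequality and the bound $M\ell_+^3\le C^3M^{-1/2}$ now yield
$$C^{-2}\le\Big(\frac{9C^4}{2M}+\frac{3C^3}{2\sqrt M}\Big)Q.$$
Thus $Q>C+3C^3$ once $M$ is large in terms of $C$. □

### 5.1 Rescaling and Cutting Off

Let $F_0$ be admissible, with $x_1,x_2\in\mathbb Z^n$. Choose $R$ so large that $\rho=\sum_i(F_0)_i-R$ is negative at $x_1,x_2$ and at all critical points of $F_0$. In particular, $\nabla\rho\ne0$ on $\{\rho\ge0\}$. Let $B_0$ be a closed ball containing $\{\rho\le1\}$ in its interior, and let $L$ bound $F_0'$ and $F_0''$ on $B_0$.

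For a large integer $k$, put
$$F(x)=\frac kL\,F_0(x/k),\qquad\Omega=k\{\rho\le0\},\qquad B=kB_0.$$
The first and second derivatives of $F$ are bounded by $1$ on $B$. The rescaled endpoints, again denoted by $x_1,x_2$, lie in $\Omega\cap\mathbb Z^n$.

We shall construct $f=F+P$, where $P\in C^2$ is supported in $B$ and $\|P\|_{C^1}$ is bounded independently of $k$. In the original variables, this function is
$$f^{(k)}(x)=F_0(x)+\frac Lk\,P(kx).$$
Then
$$\|f^{(k)}-F_0\|_{C^{0,\alpha}}=O(k^{\alpha-1})\qquad(0\le\alpha<1),\tag{5}$$
and $f^{(k)}$ is admissible for large $k$ by Lemma 2.5. Rescaling preserves admissibility and the properties in Definition 2.4, so it suffices to study $f$.

The data for $P$ are an open set $U\subset B$ and $C^2$ functions $W,\zeta,\ell$ on $U$. For a constant $C$ independent of $k$, we require that

- $|W|\le1$;
- $h=F+W$, $\zeta$ and $\ell$ satisfy the hypotheses of Lemma 5.1;
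- $\{q\le1/C\}$ is a compact subset of $U$.

Fix $H\ge4$. Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,H]$ and to $0$ on $[2H,\infty)$, with $|\chi'|\le1/2$. Choose a smooth nondecreasing $\psi$ with $\psi(s)=s-3H$ on $[0,2H]$ and $\psi=0$ on $[4H,\infty)$. For $M>4HC$, define
$$P=\chi(Mq)W+\psi(Mq)e\tag{6}$$
on $U$, and $P=0$ elsewhere. For fixed $H$ and $M$, its $C^1$ norm is bounded independently of $k$.

If $M$ is large in terms of $C$ and $H$, then $f=F+P$ has two properties.

**(A)** The compact set $V=\{Mq\le H\}$ contains no saddle of $f$.

**(B)** On $\{H/2\le Mq\le2H\}$, the vector $u=-\nabla q/|\nabla q|$ satisfies $f'u\le-2e$.

Property (A) is Lemma 5.1, since on $V$ the function $f$ agrees to second order with $h+Mqe-3He$. For (B), note that (3) implies
$$|\nabla q|\ge q^{2/3}/C\qquad\text{where }q\le1.\tag{7}$$
On the set in (B) we have $\psi'+\chi'W_i\ge1/2$, and hence
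$$f_i'u\le C+2-\tfrac12M|\nabla q|\le C+2-\frac{M^{1/3}(H/2)^{2/3}}{2C}.$$

### 5.2 The Number of Objectives Needed to Remove All Saddles

**Theorem 5.2** *If $m\ge n+2$, every admissible function is a limit, in the sense of (5), of admissible, stably saddle-free functions. If $m\le n+1$, some admissible function is not a uniform limit of saddle-free functions.*

*Proof* Let $m\ge n+2$. The torus $\mathbb R^n/\mathbb Z^n$ embeds in $\mathbb R^{n+1}$, and hence in the unit ball of $e^\perp$. Composing with a large dilation of $\mathbb R^n$, we obtain a smooth periodic $W:\mathbb R^n\to e^\perp$ with $|W|\le1$ and $|W'v|\ge2m|v|$.

Take $\zeta=0$, $\ell(x)=k\rho(x/k)$ and $U=\{\ell<1\}$. By (1), $\max_i(F_i+W_i)'v\ge|v|$ on $B$, which gives (4). The first two derivatives of $\ell$ are bounded on $U$, and $|\nabla\ell|$ is bounded away from zero on $\{0\le\ell<1\}$, uniformly in $k$. This gives (3). For $C>1$ the set $\{q\le1/C\}$ is compact in $U$.

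Define $P$ by (6), with $H=4$. By (A) and (B), there is no saddle in $\{Mq\le2H\}$. Outside this set, $f=F+\psi(M\ell^3)e$ and $\ell>0$. At such a point $F$ is not critical, so some $v$ satisfies $F'v<0$. Then $\ell'v=L\sum F_i'v<0$, and consequently $f'v<0$. Thus $f$ is saddle-free, and stably so by Lemma 2.5.

Now let $m\le n+1$. Take $F_0=ge$, where $g$ is an admissible scalar function with a strict local maximum. If $f\in C^2$ is uniformly close to $F_0$, then $f_1$ has a local maximum $c$. This is a critical point of $f$ with multiplier $(1,0,\dots,0)$.

Since $m-1\le n$, the linear map $(f_2,\dots,f_m)'(c)$ has a nonzero kernel or is onto. In either case there is $v\ne0$ with $f'(c)v\le0$. As $f_1''(c)(v,v)\le0$, the point $c$ is a saddle. □

## 6 A Density Theorem for the Minimax Problem

When $3\le m\le n+1$, Theorem 5.2 shows that saddles may survive every small perturbation. We now prove that the minimax problem can nevertheless be made to bypass all of them. The valley will be a thin surface around a fine graph, so two directions in $e^\perp$ suffice.

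**Theorem 6.1** *Let $m\ge3$ and $n\ge1$. Every admissible function is a limit, in the sense of (5), of admissible functions that stably have avoidable saddles.*

*Proof* The case $n=1$ follows from Theorem 5.2. Let $n\ge2$, and use the notation of Section 5.1.

*Step 1: a periodic surface.* In $\mathbb R^n/\mathbb Z^n$, take a small flat two-dimensional disc centred at $0$. Choose $n$ simple loops, each a smooth arc from $0$ to $0$, which are otherwise disjoint and meet the disc in $2n$ distinct radii. The $j$-th loop is required to lift to an arc from $0$ to the $j$-th unit vector.

For $n\ge3$ such loops exist by general position. Attach a narrow band to the disc along each loop, with a half twist if needed for orientability. The interior of the union is an embedded oriented surface containing the loops. For $n=2$, use the coordinate circles and the whole torus.

Let $T\subset S\subset\mathbb R^n$ be the lifts of the loops and of the surface. The graph $T$ has vertex set $\mathbb Z^n$, and one edge for each edge of the cubic lattice.

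*Step 2: the function $W$.* Since $m\ge3$, we can identify a plane in $e^\perp$ isometrically with $\mathbb C$. Near a vertex, let $W|_S$ be $3m$ times an orientation preserving isometry of the flat disc into $\mathbb C$, sending the vertex to $0$.

Extend $W$ along each edge, parametrized by arclength $s$, as a curve $\omega(s)$ in the open unit disc with $|\omega'|\ge3m$. To do this, join the two prescribed germs by a sufficiently long immersed curve and reparametrize it. In positively oriented Fermi coordinates $(s,t)$ on $S$ along the edge, put
$$W(s,t)=\omega(s)+\mathrm i\,t\,\omega'(s).$$
Near the vertices this agrees with the previous definition. Using a cut-off, we obtain a smooth periodic $W:\mathbb R^n\to e^\perp$ with $|W|\le1$, such that $|W'(x)v|\ge3m|v|$ for $x\in T$ and $v$ tangent to $S$.

Let $\pi$ be the normal projection onto $S$, defined near $T$, and put $\zeta(x)=x-\pi(x)$. At points of $T$, the map $\zeta'$ is the orthogonal projection onto the normal space of $S$. By (1), continuity and periodicity, there is a constant $C$ such that
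$$\max_iW_i'v+C|\zeta'v|\ge2|v|\qquad(v\in\mathbb R^n)$$
on a periodic neighbourhood $O$ of $T$. Hence $h=F+W$ satisfies (4) on $O\cap B$.

*Step 3: the valley.* For $x\in\Omega$, let $T(x)$ be the union of the edges of $T$ corresponding to the edges of the closed lattice cubes that contain $x$. These cubes share a vertex, so $T(x)$ is connected. Moreover,
$$T(x')\subset T(x)\quad\text{for $x'\in\Omega$ near $x$.}\tag{8}$$

Let $N\subset S\cap O$ be a thin compact regular neighbourhood in $S$, with smooth boundary, of the finite graph $T_\Omega=\bigcup_{x\in\Omega}T(x)$. We build it from strips of a fixed width along the edges. At each vertex the strips are joined by a piece that depends only on which edges are present there. Up to translation, only finitely many local configurations occur as $k$ varies. All constants in this step can therefore be chosen independently of $k$.

Let $b$ be the signed distance in $S$ to $\partial N$, negative inside $N$. For a small fixed $\sigma>0$, put
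$$U=\{|\zeta|<\sigma,\ b\circ\pi<\sigma\},\qquad \ell=\vartheta\circ b\circ\pi.$$
Here $\vartheta$ is smooth and nondecreasing, equals the identity on $[-\sigma/2,\infty)$, and is constant on $(-\infty,-\sigma]$. The functions $\zeta$ and $\ell$ have bounded first and second derivatives on $U$. Also $q^{-1}(0)=N$, and $\{q\le1/C\}$ is compact in $U$ for large $C$.

The two terms of $\nabla q=2\zeta+3\ell_+^2\nabla\ell$ are orthogonal, because $\ell$ is constant on the fibres of $\pi$. Since $|\nabla\ell|\ge1/2$ where $\ell\ge0$, condition (3) holds. Finally, $U$ lies within a bounded distance of $\Omega$, so $U\subset B$ for large $k$. All requirements of Section 5.1 are met.

Fix $d\ge\sqrt n$ such that every edge of $T$ has diameter at most $d$, and every point of $N$ is joined to a vertex of $T_\Omega$ by a path in $N$ of diameter at most $d$. Then $T(x)$ lies within $2d$ of $x$.

*Step 4: a retraction and the choice of $H$.* A partition of unity gives a smooth field $X$ on $\{s_{F_0}>0\}$ with $F_0'X<0$. By coercivity, each orbit starting in $\{\rho>0\}$ reaches $\{\rho=0\}$ in finite time, and it does so transversally. Send each such starting point to the first point where its orbit meets $\{\rho=0\}$, and keep $\{\rho\le0\}$ fixed. This retraction is locally Lipschitz by the implicit function theorem.

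After rescaling, we obtain a continuous retraction $r:\mathbb R^n\to\Omega$ with $F\circ r\le F$. It has a Lipschitz constant $\Lambda\ge1$ on $B$ that is independent of $k$.

Take $H=10\Lambda d+8$. Choose $M$ so large that (A) and (B) hold and $3C(H/M)^{1/3}\le d$. Let $f=F+P$, and let $g$ be any function sufficiently close to $f$ in $C^2$. By Lemma 2.5, we may assume that $V$ contains no saddle of $g$ and that $\|g-f\|_{C^1}\le1$.

Put $V^\circ=\{Mq<H\}$ and $V_0=\{Mq\le H/2\}$. By (6),
$$g(p)\ge F(p)-(2H+2)e\quad(p\notin V^\circ),\qquad g(w)\le F(w)-(\tfrac52H-2)e\quad(w\in V_0).$$
Recall that $F$ is $1$-Lipschitz on $B$, that $F(r(p))\le F(p)$, and that $H/2-4=5\Lambda d$. For $p\notin V^\circ$ and $w\in V_0$ we conclude that
$$g(w)\le g(p)\quad\text{if }|w-r(p)|\le5\Lambda d,\ \text{ or if }p\in B\text{ and }|w-p|\le5\Lambda d.\tag{9}$$

*Step 5: rerouting a continuum.* Let $K\in\Gamma$, and consider the compact set
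$$A=V\cap g^{-1}(D_g(K)).$$
It contains $K\cap V$, and in particular the vertices $x_1,x_2$. It suffices to show that these two points lie in the same component of $A$. That component is then the required set $K'$.

Suppose not. Then $A$ is the union of disjoint closed sets $A_1\ni x_1$ and $A_2\ni x_2$. We assign labels to points of $K$ in two ways.

- A point $p\in K\cap V$ receives the label $j$ if $p\in A_j$.
- A point $p\in K\setminus V^\circ$ receives the label $j$ if $T(r(p))\subset A_j$.

The second rule is well defined, since the connected set $T(r(p))$ lies in $A$ by (9). Both rules are locally constant on their domains, the second by (8). These domains are closed and cover $K$. We check that the rules agree on their intersection.

Let $p\in K$ satisfy $Mq(p)=H$, and suppose that $p\in A_j$. Follow the unit field $-\nabla q/|\nabla q|$ from $p$. By (7), this curve reaches $N$ after a length of at most $3C(H/M)^{1/3}\le d$. Continue within $N$, along a path of diameter at most $d$, to a vertex $a$ of $T_\Omega$.

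As long as $Mq\ge H/2$, all components of $g$ decrease along the path, by (B). The rest of the path lies in $V_0$ and within $2d$ of $p$, so (9) applies to it. Thus the entire path lies in $A$, and $a\in A_j$.

The point $a$ is a vertex of a lattice cube containing some $p'\in\Omega$. Hence $a\in T(p')$ and $|p-p'|\le3d$. The image under $r$ of the segment $[p',p]$ is a path in $\Omega$ from $p'$ to $r(p)$, lying within $3\Lambda d$ of $r(p)$. By (9), $T(x)\subset A$ for every $x$ on this path. By (8), all these sets lie in the same one of $A_1,A_2$. Since $a\in A_j$, we obtain $T(r(p))\subset A_j$.

The two rules therefore define a continuous map $K\to\{1,2\}$ with different values at $x_1$ and $x_2$. This contradicts the connectedness of $K$. □

**Corollary 6.2** *Let $f$ be one of the approximating functions of Theorem 6.1, or a sufficiently small $C^2$ perturbation of one. Then every minimax value of $f$ equals $\Phi(K')$ for a solution $K'$ whose critical points are all nondegenerate minima. Every point of $\Phi(K')$ is the value of such a minimum.*

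*Proof* Apply Definition 2.4 to a solution $K$. Minimality gives $D(K')=D(K)$, and Lemma 2.2 gives the last assertion. □

Finally, we show that for $n\ge m$ the range of exponents in Theorem 6.1 is optimal.

**Proposition 6.3** *Let $n\ge m\ge3$. There are an admissible $F$ and $\varepsilon>0$ such that no $f\in C^2$ with $\|f-F\|_{C^1}\le\varepsilon$ has avoidable saddles.*

*Proof* Write $x=(s,u)$, with $s\in e^\perp$ and $u=(t,z)\in\mathbb R\times\mathbb R^{n-m}$. Let $x_1,x_2$ be given by $s=0$, $t=\pm1$, $z=0$, and put
$$F(s,u)=s+(|s|^2+g(u))e,\qquad g(u)=20(t^2-1)^2+|z|^2.$$
Coercivity and (PS) are immediate. Every $K\in\Gamma$ meets $\{t=0\}$, where $F\ge19e$. Since $\min_iF_i\ge\frac12\max_iF_i-\frac98$, weakly maximal values are at least $8e$. As $F(x_j)=0$, condition (G′) holds. By Lemma 2.5, $f$ is admissible if $\varepsilon$ is small.

Replace the coordinate $s$ by the orthogonal projection of $f$ onto $e^\perp$. This change of variables is a diffeomorphism close to the identity in $C^1$. In the new coordinates, $f=s+G(s,u)e$, and on any fixed ball $G$ is close in $C^1$ to $|s|^2+g$. Put $\mu=\max_if_i$. For small $\varepsilon$, estimate (1) gives
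$$\mu(s,u)\ge G(0,u)+\frac{|s|}{2m}\qquad\text{on }\{\mu\le21\}.\tag{10}$$

By coercivity, the number $\beta=\min_{K\in\Gamma}\max_K\mu$ is attained, and $19\le\beta\le21$. By Remark 2.1, there is a solution $K$ on which $f\le\beta e$.

We claim that $\beta e\in f(K)$. Otherwise (10) shows that $G(0,u)<\beta$ for every $(s,u)\in K$. Project $K$ to $\{s=0\}$, and add the short segments joining $x_1,x_2$ to their projections. The result is a member of $\Gamma$ on which $\mu<\beta$, a contradiction.

Hence $\Phi(K)=\{\beta e\}$. Any $K'\in\Gamma$ with $D(K')\subset D(K)$ is a solution with this front. By Lemma 2.2 it contains a critical point $c$ with $f(c)=\beta e$. Since $f\le f(c)$ on the continuum $K'$, the point $c$ violates (2) and is a saddle. □

The last step is the scalar argument from the beginning of Section 3. It works whenever the minimax value is a single point. For larger fronts, Theorem 3.1 replaces it when $m=2$, and Theorems 4.1 and 6.1 show that no general replacement exists when $m\ge3$.
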